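# Random Step Sizes Make Bounded Variance-Reduced Adam Iterates Converge on Smooth Kurdyka–Łojasiewicz Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-track Adam with the SAGA, loopless SVRG or loopless SARAH estimator on nonconvex finite sums. The components have bounded, locally Hölder Hessians, and there is no nonsmooth term. At each iteration the step size is drawn uniformly from $[\alpha/2,\alpha]$. Our bound on $\alpha$ depends only on the smoothness constant and the parameters of the method. For fixed momentum it is within a polylogarithmic factor of the usual bound for these estimators.

For every Kurdyka–Łojasiewicz (KŁ) objective in this class, we prove that bounded runs almost surely have finite length and converge to a stationary point. The step size does not depend on the desingularizing function, which may be arbitrary. When a KŁ exponent exists, the deterministic rates hold almost surely, up to a logarithmic factor. The main step shows that the energy, which decreases only in expectation, almost surely ends up approaching its limit from above. Earlier analyses had to assume a property of this kind. The results also cover the three plain variance-reduced methods with random step sizes.

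## 1 Introduction

Variance reduction allows a stochastic method to keep a step size that does not vanish. One therefore hopes that it converges as gradient descent does. We examine this for

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where the $f_i$ are smooth and nonconvex, and stationary points may be degenerate and non-isolated.

The deterministic KŁ argument applies a concave function to the gap $G_k-G_\infty$ between an energy and its limit. Monotonicity makes this gap nonnegative. For variance-reduced methods the energy decreases only in conditional expectation, so the gap can be negative. A run might fall below its eventual limit, be thrown back by unlucky samples, and repeat this forever. The KŁ argument does not control the distance covered in such excursions.

The STNAdam paper (Anonymous) claims whole-sequence convergence and KŁ rates for a two-track variance-reduced Adam method. Its proof passes this obstacle by means of a KŁ inequality in expectation, which can fail. The method, however, has an unusual feature: it selects its parameters at random from intervals. We show that on smooth problems this feature removes the obstacle, once the random step is used on both tracks.

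### 1.1 Related work

**Deterministic methods.** Analytic functions, and $C^1$ functions definable in an o-minimal structure, have the KŁ property (Kurdyka, 1998). Bounded descent sequences for such functions have finite length (Attouch et al., 2013; Bolte et al., 2014), with rates determined by the KŁ exponent (Attouch & Bolte, 2009).

**Stochastic methods.** Tadić (2015) proves convergence of SGD under a Łojasiewicz inequality with vanishing steps. For variance-reduced methods, Driggs et al. (2021) introduced the KŁ inequality in expectation on which STNAdam relies. Zhang (2026) showed that its proof is incorrect and gave a counterexample.

The closest results add a hypothesis. Fest et al. (2023) assume that the Lyapunov values eventually exceed their limit with probability one. Zhang (2026) assumes that the limiting value is a deterministic constant, which excludes runs that can settle at different levels. Yang (2026) avoids this assumption for randomized block methods with exact gradients, where descent holds on every path. That paper treats estimators with memory under a further hypothesis on an augmented potential, and leaves explicit potentials for SVRG and SARAH in its setting to future work.

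**Random step sizes.** Chen et al. (2021) use random steps and a finite-block linearization to prove saddle avoidance for coordinate descent. We borrow both ideas. Their objective decreases on every path, whereas the failure of this property is our main difficulty. Our use of negative moments is in the spirit of Eskin & Margulis (2004). The elementary inequality (A.2) is a degree-one analogue of the small-ball bounds of Carbery & Wright (2001).

### 1.2 Our contributions

All results assume bounded, locally Hölder Hessians and the step-size condition (6). They hold almost surely on bounded runs.

(i) **Approach from above.** For each fixed level $c$, a run whose values tend to $c$ has energy at least $c$ from some time on (Theorem 1). No KŁ property is needed.

(ii) **Convergence for every KŁ function.** Both tracks have finite length and converge to the same stationary point (Theorem 2). Nothing is assumed about the limiting value or the desingularizing function.

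(iii) **Deterministic rates.** If the limit has a KŁ exponent, the classical rates hold up to a factor $\log^2k$, whether or not the limit is a minimizer (Theorem 3).

The main tool is a comparison principle. For negative moments of the linearized dynamics, a random step can be replaced by a step of length zero at a small cost. We may therefore analyze a fictitious controller that skips the steps with large gradient error. The algorithm itself never tests or rejects a step.

Section 2 describes the method, Section 3 states the analysis, and Section 4 concludes. The proofs are in the appendix.

## 2 The proposed method

**Algorithm 1** (STNAdam with a random step on both tracks)

**Input:** $x_0=\tilde x_0$, $m_0=0$, $\pi_0=0$; $\mu,\nu\in[0,1)$; $\alpha,\varepsilon>0$; $\underline\lambda\in(0,1]$. For $k=0,1,\dots$:

1. Draw a sample $\xi_k$ and form the gradient estimate $g_k$.
2. Independently draw $\alpha_k$ uniformly from $[\alpha/2,\alpha]$. Select any $\gamma_k\in[0,1]$ and $\lambda_k\in[\underline\lambda,1]$.
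3. Set $m_{k+1}=\mu m_k+(1-\mu)g_k$ and $\pi_{k+1}=\nu\pi_k+(1-\nu)\|g_k\|^2$. Put $\hat m=m_{k+1}/(1-\mu^{k+1})$ and $\hat\pi=\pi_{k+1}/(1-\nu^{k+1})$.
4. Update
$$x_{k+1}=x_k-\frac{\alpha_k\hat m}{\sqrt{\hat\pi}+\varepsilon},\qquad 
\tilde x_{k+1}=\lambda_kx_k+(1-\lambda_k)\tilde x_k-\alpha_k\frac{\gamma_k\hat m+(1-\gamma_k)g_k}{\sqrt{\hat\pi}+\varepsilon}.$$

**Remark 1.** The original method has a proximal term, iterate-dependent intervals, and a fixed step on the first track. Our proofs apply unchanged to coordinatewise Adam, and to $\pi_k\equiv0$. The latter with $\mu=0$ gives the plain variance-reduced methods.

Write $\omega=1-\mu$ and $\bar\eta=2\alpha/\varepsilon$. The first track is

$$x_{k+1}=x_k-\eta_kP_km_{k+1},\qquad P_k=\frac{\varepsilon}{(1-\mu^{k+1})(\sqrt{\hat\pi}+\varepsilon)}I,$$

where $\eta_k=\alpha_k/\varepsilon$ is uniform on $[\bar\eta/4,\bar\eta/2]$. Conditioning on the first $k$ iterations is denoted by $\mathbb E_k$ and $\mathbb P_k$.

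**Variance-reduced gradient estimator.** Each sample contains $b$ independent uniform indices $i_1,\dots,i_b$. Let $p\in(0,1]$ be the refresh probability.

- SAGA (Defazio et al., 2014) and loopless SVRG (Kovalev et al., 2020) use
$$g_k=\frac1b\sum_j\big(\nabla f_{i_j}(x_k)-\nabla f_{i_j}(\phi_k^{i_j})\big)+\frac1N\sum_i\nabla f_i(\phi^i_k),\qquad\phi_0^i=x_0.$$
SAGA then moves the sampled anchors $\phi^i$ to $x_k$, so that $p=1-(1-1/N)^b$. SVRG moves all anchors to $x_k$ on an independent coin toss of probability $p$.
- Loopless SARAH (Nguyen et al., 2017; Li et al., 2021) sets $g_k=\nabla f(x_k)$ on such a coin toss. Otherwise $g_k=g_{k-1}+\frac1b\sum_j(\nabla f_{i_j}(x_k)-\nabla f_{i_j}(x_{k-1}))$. Here $x_{-1}=x_0$ and $g_{-1}=\nabla f(x_0)$.

Put $u_k=\nabla f(x_k)$ and $\delta_k^i=\nabla f_i(x_{k+1})-\nabla f_i(x_k)$. A bar on an indexed family denotes its mean over $i$. Define the filtered error by $z_0=0$ and $z_{k+1}=\mu z_k+\omega(g_k-u_k)$, and the momentum lag by $\ell_k=m_k-z_k-u_k$. Then

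$$m_{k+1}=u_k+\mu\ell_k+z_{k+1},\qquad \ell_{k+1}=\mu\ell_k-\bar\delta_k.\tag{2}$$

For SAGA and SVRG, the memory is $s_k=(z_k,y_k)$ with $y_k^i=\nabla f_i(x_k)-\nabla f_i(\phi_k^i)$. For SARAH, it is $s_k=(z_k,y_k,e_k)$ with $y_k=\delta_{k-1}$ and $e_k=g_{k-1}-u_{k-1}$. In each case there are linear maps $Z_\xi,D_\xi,J$, independent of $f$, such that

$$z_{k+1}=Z_{\xi_k}s_k,\qquad s_{k+1}=D_{\xi_k}s_k+J\delta_k.\tag{3}$$

With $L$ the smoothness constant of Assumption 1 below, set

$$p_*=\min\{p/4,\omega\},\quad n=\lceil2\ln(1/p_*)\rceil,\quad \rho=\frac{p_*}n,\quad V=\begin{cases}320n^2L^2/(pb)&\text{SAGA, SVRG},\\ 64nL^2/b&\text{SARAH}.\end{cases}$$

Note that $n\ge3$ and $e^{-n}\le\rho\le\min\{1/12,\omega\}$.

**Lemma 1.** *There are a squared norm $\Upsilon$ on the memory space and functions $\Upsilon^\circ_\xi\ge 0$ such that, for all $s$,*

$$\Upsilon(D_\xi s+J\delta)\le\Upsilon_\xi^\circ(s)+Vt^2\quad\text{whenever }\max_i\|\delta^i\|\le2Lt,\tag{4}$$

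$$\|\Upsilon_\xi^\circ(s)\|_{L^n}\le(1-\rho)\Upsilon(s),\qquad \big\|\,\|Z_\xi s\|^2\big\|_{L^n}\le\Upsilon(s).\tag{5}$$

*The $L^n$ norms are taken over $\xi$.*

**Choice of the step size.** We require

$$\bar\eta\le\min\Big\{\frac{\omega}{8L},\ \frac1{32}\sqrt{\frac\rho V}\Big\}.\tag{6}$$

For fixed $\mu$, the right side has order $L^{-1}\min\{1,\sqrt{pb}/n\}$ for SARAH and $L^{-1}\min\{1,p\sqrt b/n^{3/2}\}$ for SAGA and SVRG. Apart from $n=O(\log(2/p))$, these are the step sizes used in nonconvex complexity bounds (Reddi et al., 2016; Li et al., 2021).

## 3 Convergence analysis

**Assumption 1.** Each $f_i$ is differentiable on $\mathbb R^d$. On an open convex set $\mathcal D$ it is $C^2$, its Hessian is locally Hölder continuous, and $\|\nabla^2f_i\|\le L$. Condition (6) holds.

The Hölder condition is automatic for $C^3$ functions and for semialgebraic $C^2$ functions. Let $\mathcal B$ be the event that $\{x_k\}$ stays in some compact subset of $\mathcal D$. Assumption 1 is in force throughout. Constants may depend on $d$, $N$, $L$ and the parameters of the method. Once a compact set $K\subset\mathcal D$ is fixed, they may also depend on $K$ and on the $f_i$ near $K$.

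The *residual* is $r=(u,\ell,s)$, with norm $\|r\|^2=\|u\|^2+\|\ell\|^2+\Upsilon(s)$. The energy is

$$G_k=f(x_k)+W_1(\ell_k)+W_2(s_k),\qquad W_1(\ell)=\frac{2\bar\eta}{\omega}\|\ell\|^2,\quad W_2(s)=\frac{2\bar\eta}\rho\Upsilon(s).$$

To track the memory of Adam's denominator, let $\nu_*=\max\{\frac12,\mu,\nu^{1/4}\}$ and

$$h_0=\max\{1,\|r_0\|\},\qquad h_{k+1}=\max\{\nu_*h_k,\|r_{k+1}\|\}.$$

> **Step 1.** The energy decreases in expectation.

**Lemma 2.**

(i) *Let $\Delta=-\Gamma(u+\mu\ell+z)$ with $z=Z_\xi s$. The symmetric matrix $0\preceq\Gamma\preceq\bar\eta I$ may depend on the current draws. Let $\ell',s'$ be given by (2) and (3), with $\|\delta^i\|\le2L\|\Delta\|$. Then*

$$\langle u,\Delta\rangle+L\|\Delta\|^2+W_1(\ell')-W_1(\ell)\le-\tfrac12\langle u,\Gamma u\rangle-\bar\eta\|\ell\|^2-\frac{\|\Delta\|^2}{4\bar\eta}+\bar\eta\|z\|^2,\tag{7}$$

$$\mathbb E\big[W_2(s')-W_2(s)+\bar\eta\|z\|^2\big]\le-\bar\eta\Upsilon(s)+\frac{\mathbb E\|\Delta\|^2}{8\bar\eta}.\tag{8}$$

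(ii) *Almost surely on $\mathcal B$, we have $r_k\to0$ and $h_k\to0$, and $G_k$ and $f(x_k)$ converge to the same stationary value. If $\mathcal D=\mathbb R^d$ and $f$ is coercive, then $\mathbb P(\mathcal B)=1$.*

(iii) *We have $\|P_k-I\|\le Ch_k$. If $x_k$ lies in a compact set $K\subset\mathcal D$ and $h_k$ is small enough, then*

$$\mathbb E_kG_{k+1}\le G_k-\frac{\bar\eta}{16}\|r_k\|^2,\qquad |G_{k+1}-G_k|\le C\|r_k\|^2,\qquad\|r_{k+1}\|\le C\|r_k\|.\tag{9}$$

> **Step 2.** In the linearized method, negative curvature produces growth with high probability.

Let $H=(H_1,\dots,H_N)$ be symmetric matrices with $\|H_i\|\le2L$. The *linear model* is the recursion (2), (3) with $\Delta_k=-\eta_km_{k+1}$, $\delta_k^i=H_i\Delta_k$ and $u_{k+1}=u_k+\bar H\Delta_k$. It has the form

$$r_{k+1}=A_H(\xi_k,\eta_k)r_k,\qquad A_H(\xi,\eta)=A^0(\xi)+\eta A^1_H(\xi).$$

We call $A^0(\xi)r=(u,\mu\ell,D_\xi s)$ a *pause*.

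**Lemma 3.** *Let $0<\tau\le L$, and suppose that $\bar H$ has no eigenvalue in $(-100\tau,-\tau/2)$. Put $q=\rho/36$ and*

$$F(r)=-\tfrac12\langle u,(\bar H+\tau I)^{-1}u\rangle-W_1(\ell),\qquad w(r)=\frac{4\bar\eta\Upsilon(s)}{\rho F(r)},\qquad\psi(w)=2qw+w^n.$$

*If $F(r_0)>0$, then the linear model satisfies*

$$\mathbb E\|u_k\|^{-2q}\le(\tau F(r_0))^{-q}\,\big(1+\psi(w(r_0))\big)\,(1-q\bar\eta\tau/4)^k.$$

**Lemma 4.** *There are $B\ge1$ and $\zeta_*>0$, independent of $H$, with the following property. Let $0<\zeta\le\zeta_*$. Suppose that the least eigenvalue $-\Lambda$ of $\bar H$ is at most $-\zeta$, and let $v$ be a unit eigenvector for it. Suppose that*

$$\|r_0\|\le1/\zeta,\qquad|\langle u_0,v\rangle|\ge\zeta,\qquad r_{k+1}=A_H(\xi_k,\eta_k)r_k+\omega_k,$$

*where $\omega_k$ is any perturbation that is known at time $k+1$ and has $\|\omega_k\|\le\zeta^B$. Then there is a deterministic $T\le\zeta^{-2}$ with $\mathbb P(\|r_T\|\le1/\zeta)\le\zeta$.*

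**Remark 2.** Lemma 3 is false for a constant step $\eta$, however small. Take SARAH with $d=2$, $b=1$, $\mu=0$ and $p<1$.

Choose noncommuting positive definite matrices $B_1,B_2$ near $I$. Polar decomposition gives a positive definite $B_3$ near $I$ such that $B_3B_2B_1$ is a nontrivial rotation. Moving $B_1$ towards $I$, we can make its angle $\pm\pi/j$ for an integer $j$. Let $H_i=(I-B_i)/\eta$ for $i\le3$ and $H_4=0$. Choose $H_5$ so that $\bar H=-I/(\eta(t-1))$, with $t$ a large integer. We can keep all $\|H_i\|\le L$.

Between refreshes, $g_{k+1}=(I-\eta H_i)g_k$. In an epoch that starts at $x$ and samples the word $(123)^j4^t(123)^j$, the estimates sum to $(1-t)\bar Hx$. This epoch ends at $0$, and such an epoch occurs almost surely. So the method stops at the *maximizer* of $\frac12\langle x,\bar Hx\rangle$.

> **Step 3.** Expected decrease becomes decrease with high probability, and then approach from above.

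**Lemma 5.** *For each compact $K\subset\mathcal D$ there are $\beta,h_*\in(0,1)$ with the following property. If $x_k\in K$, $h_k\le h_*$ and $r_k\ne0$, there is a bounded stopping time $\sigma\ge1$ such that, with conditional probability at least $1-h_k^\beta$,*

$$G_{k+\sigma}\le G_k-\bar\eta\|r_k\|^2,\qquad\max_{j\le\sigma}\|r_{k+j}\|\le\|r_k\|^{1/2}.$$

**Theorem 1.** *Let Assumption 1 hold and fix $c\in\mathbb R$. Almost surely on $\mathcal B\cap\{f(x_k)\to c\}$, we have $G_k\ge c$ for all large $k$.*

> **Step 4.** The KŁ property now gives convergence and rates.

Recall that $f$ has the *KŁ property* at $\bar x$ if

$$\varphi'(f(x)-f(\bar x))\,\|\nabla f(x)\|\ge1$$

for all $x$ near $\bar x$ with $f(\bar x)<f(x)<f(\bar x)+\delta_0$. Here $\delta_0>0$, and $\varphi$ is continuous and concave on $[0,\delta_0)$ and $C^1$ on $(0,\delta_0)$, with $\varphi(0)=0$ and $\varphi'>0$. The *exponent* is $\theta$ if one can take $\varphi(t)=at^{1-\theta}$.

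**Theorem 2.** *Let Assumption 1 hold, and let $f$ have the KŁ property at every point of $\mathcal D$. Almost surely on $\mathcal B$,*

$$\sum_k\big(\|x_{k+1}-x_k\|+\|\tilde x_{k+1}-\tilde x_k\|+\|\nabla f(x_k)\|\big)<\infty,$$

*and both tracks converge to the same stationary point $x^*$.*

**Theorem 3.** *Under the assumptions of Theorem 2, fix $\theta\in[0,1)$. The following hold almost surely on the part of $\mathcal B$ where $f$ has exponent $\theta$ at $x^*$. The constants may depend on the run.*

(i) *If $\theta\le\frac12$, then $\|x_k-x^*\|+\|\tilde x_k-x^*\|=O(\varsigma^k)$ for some $\varsigma<1$.*

(ii) *If $\theta>\frac12$, then $\|x_k-x^*\|+\|\tilde x_k-x^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\log^2k\big)$.*

In particular, for coercive analytic finite sums with bounded component Hessians, Algorithm 1 under (6) converges with probability one from every initial point.

## 4 Concluding remarks

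On smooth finite sums, drawing the step size from an interval is enough to carry the deterministic KŁ theory over to SAGA, loopless SVRG, loopless SARAH and their Adam versions. Condition (6) involves neither the dimension nor the geometry of the stationary set.

We do not recover the claims of the STNAdam paper for a nonsmooth term, and we prove no rate in expectation. Our argument linearizes the dynamics, so it needs second derivatives. Remark 2 shows that it also needs the random step, but does not decide whether Theorem 2 holds for a constant step.

## A Appendix

Section A.1 proves the lemmas, Section A.2 proves Theorem 1, and Section A.3 proves Theorems 2 and 3. A prime denotes the value after one step.

### A.1 Lemmas needed for the convergence analysis

**Proof of Lemma 1.** For Euclidean random vectors with $\mathbb E[Y\mid X]=0$,

$$\|X+Y\|_{L^{2n}}^2\le\|X\|_{L^{2n}}^2+(2n-1)\|Y\|_{L^{2n}}^2.$$

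This is the 2-smoothness of $L^{2n}$ (see Pinelis, 1994). It holds because $t\mapsto\|X+tY\|^2_{L^{2n}}$ has zero derivative at $0$ and, by Hölder's inequality, second derivative at most $2(2n-1)\|Y\|^2_{L^{2n}}$.

Put $|y|_*=(\frac1N\sum_i\|y^i\|^{2n})^{1/2n}$. Iterating the inequality shows that adding $\frac1b\sum_j(y^{i_j}-\bar y)$ to a fixed vector raises its squared $L^{2n}$ norm by at most $\frac{8n}b|y|_*^2$. Let $e'=g_k-u_k$.

*SAGA and SVRG.* Here $e'=\frac1b\sum_j(y^{i_j}-\bar y)$ and $y'=y^\circ+\delta$, where $y^\circ$ is $y$ with the refreshed entries set to zero. Thus $\mathbb E|y^\circ|_*^{2n}=(1-p)|y|_*^{2n}$. Take

$$A=\tfrac{8n}b|y|_*^2,\qquad A^\circ=\big(1+\tfrac p{4n}\big)\tfrac{8n}b|y^\circ|_*^2.$$

*SARAH.* Here $y'=\delta$, and $e'$ is $0$ with probability $p$ and $e+\frac1b\sum_j(y^{i_j}-\bar y)$ otherwise. Take $A=\|e\|^2+\frac{8n}b|y|_*^2$ and $A^\circ=\|e'\|^2$.

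Using Young's inequality and $e^{p/4}(1-p)\le1-p/2$, we obtain in every case

$$A'\le A^\circ+\tfrac12Vt^2,\qquad\mathbb E(A^\circ)^n\le(1-p/2)A^n,\qquad\mathbb E\|e'\|^{2n}\le A^n.$$

Define

$$\Upsilon=2\big(A^n+\tfrac p4\|z\|^{2n}\big)^{1/n},\qquad\Upsilon^\circ=2\big((A^\circ)^n+\tfrac p4\|z'\|^{2n}\big)^{1/n}.$$

Minkowski's inequality gives (4). By convexity, $\mathbb E\|z'\|^{2n}\le\mu\|z\|^{2n}+\omega A^n$. Hence $\mathbb E(\Upsilon^\circ)^n\le(1-p_*)\Upsilon^n$ and $\mathbb E\|z'\|^{2n}\le\frac4p2^{-n}\Upsilon^n\le\Upsilon^n$. These give (5). ∎

**Proof of Lemma 2.** (i) With $m=u+\mu\ell+z$,

$$2\langle u,\Delta\rangle=-\langle u,\Gamma u\rangle-\langle m,\Gamma m\rangle+\langle m-u,\Gamma(m-u)\rangle.$$

The second quadratic form is at least $\|\Delta\|^2/\bar\eta$, and the third is at most $2\bar\eta(\|\ell\|^2+\|z\|^2)$. Also $\|\ell'\|^2\le\mu\|\ell\|^2+4L^2\|\Delta\|^2/\omega$. By (6), both $L$ and $8\bar\eta L^2/\omega^2$ are at most $1/(8\bar\eta)$. This proves (7). Inequality (8) follows from Lemma 1 and $16\bar\eta^2V\le\rho$.

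(ii) Fix a compact $K\subset\mathcal D$, and start at a time after which $\mu^{k+1}\le\frac12$. Then $\Gamma_k=\eta_kP_k\preceq\bar\eta I$. Replace $\Gamma_k$ by zero from the first step that would leave $K$. The modified energy is bounded below. By (i) and supermartingale convergence, it converges and

$$\sum_k\big(\langle u_k,\Gamma_ku_k\rangle+\|\ell_k\|^2+\Upsilon(s_k)\big)<\infty.$$

On runs that stay in $K$ nothing has been modified. There $g_k-u_k=(z_{k+1}-\mu z_k)/\omega\to0$, so $g_k$ is bounded and $\Gamma_k$ is bounded below. Hence $u_k\to0$, and the first assertion follows by exhausting $\mathcal D$. If $\mathcal D=\mathbb R^d$ and $f$ is coercive, the unmodified energy is bounded below and converges. Since $f(x_k)\le G_k$, the iterates are bounded.

(iii) By (2) and (3), $\|m_{k+1}\|\le C\|r_k\|$. Therefore $\|g_k\|\le(\|m_{k+1}\|+\|m_k\|)/\omega\le Ch_k$. For $j\le k$ we have $h_j\le\nu_*^{j-k}h_k$, and $\nu<\nu_*^2$, so $\hat\pi\le Ch_k^2$. Also $\mu^{k+1}\le h_k$. This gives $\|P_k-I\|\le Ch_k$.

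For small $h_k$ the step stays in $\mathcal D$ and $\frac{\bar\eta}8I\preceq\Gamma_k\preceq\bar\eta I$. Now (9) follows from (i), (2), (3) and Taylor's formula. ∎

We record a consequence of (7) for the linear model. Suppose that $\bar H$ has no eigenvalue in $[-\tau,-\tau/2)$. Put $R=(\bar H+\tau I)^{-1}$ and $\Theta(r)=\frac12\langle u,Ru\rangle+W_1(\ell)$. One step changes $\frac12\langle u,Ru\rangle$ by

$$\langle u,\Delta\rangle-\tau\langle Ru,\Delta\rangle+\tfrac12\langle\Delta,\bar H^2R\Delta\rangle,$$

and $\bar H^2R\preceq2LI$. So (7) and Young's inequality give, with $z=Z_\xi s$,

$$\Theta(r')\le\Theta(r)-\frac{\bar\eta}8\|u\|^2-\frac{\|\Delta\|^2}{8\bar\eta}+\bar\eta\|z\|^2+2\bar\eta\tau^2\|Ru\|^2.\tag{A.1}$$

We also need the comparison inequality. For vectors $a,a'$ and $\eta$ uniform on $[\bar\eta/4,\bar\eta/2]$,

$$\mathbb E\|a+\eta a'\|^{-2q}\le(1+8q)\|a\|^{-2q},\qquad \mathbb E\|a+\eta a'\|^{-2q}\le C\|a'\|^{-2q}.\tag{A.2}$$

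To prove it, rescale so that $\eta$ is uniform on $[\frac12,1]$. Then $\mathbb E|\eta-t|^{-2q}\le4^{2q}/(1-2q)$ for all $t$. Projection on $a'$ gives the second bound. Projection on $a$ gives $\|a+\eta a'\|\ge\|a\|\,|1-\eta t|$ for some $t$. The last factor is at least $\frac12$ if $t\le\frac12$, and at least $\frac12|\eta-1/t|$ otherwise. Finally, $8^{2q}/(1-2q)\le1+8q$ because $q\le1/432$.

**Proof of Lemma 3.** Write $R=R_+-R_-$ for the positive and negative parts, so that $\|R_+\|\le2/\tau$ and $\|R_-\|\le1/(99\tau)$. If $F(r)>0$, then

$$\langle u,R_+u\rangle\le\frac{\|u\|^2}{99\tau},\qquad \|u\|^2\ge198\tau F(r).$$

Hence $\tau^2\|Ru\|^2\le\|u\|^2/32$. Set $\gamma=\bar\eta\tau\le1$, $X=\bar\eta\|z\|^2/F$ and $Y=\|\Delta\|^2/(8\bar\eta F)$. Since $F=-\Theta$, (A.1) gives

$$F'/F\ge1+\gamma+Y-X.\tag{A.3}$$

Let $v=4\bar\eta\Upsilon^\circ/(\rho F(1-\rho/4))$. Both $X$ and $v$ are functions of $r$ and $\xi$ only. By (5),

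$$\|X\|_{L^n}\le\rho w/4,\qquad\mathbb E\psi(v)\le(1-3\rho/4)\psi(w).\tag{A.4}$$

Define a controlled step as follows: pause if $X>\rho/4$, and take the ordinary step otherwise. Let $\Phi=F^{-q}(1+\psi(w))$ and $\lambda=q\gamma/4$.

*Ordinary step.* Put $t=(\gamma+Y)/(1+\gamma+Y)\ge\gamma/2$. By (A.3), $F'/F\ge(1-X)/(1-t)>0$. By (4) and (6), $w'\le(1-t)v+t/24$. The function $\psi$ is convex, and $\psi(1/24)\le q/2$ because $n\ge3$ and $e^{-n}\le\rho$. Thus $1+\psi(w')\le(1+\psi(v))(1+qt/2)$. Also $(F'/F)^{-q}\le(1+2qX)(1-qt)$. Together,

$$F^q\Phi'\le(1-\lambda)(1+2qX)(1+\psi(v)).$$

*Pause.* Here $F'\ge F$ and $w'\le v$, so

$$(1+8q)F^q\Phi'\le(1-\lambda)(1+9q)(1+\psi(v)).$$

Let $\chi=2qX$ in the first case and $\chi=9q$ in the second. Then $\chi\le9q=\rho/4$. By (A.4) and Markov's inequality,

$$\mathbb E\chi\le q\rho w/2+9qw^n=\tfrac\rho4\psi(w).$$

It follows that

$$\mathbb E(1+\chi)(1+\psi(v))\le1+\tfrac\rho4\psi(w)+(1+\tfrac\rho4)(1-\tfrac{3\rho}4)\psi(w)\le1+\psi(w).$$

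So the controlled step preserves $F>0$ and satisfies

$$\mathbb E\big[(1+8q)^{\mathbf 1\{\text{pause}\}}\Phi(r')\big]\le(1-\lambda)\Phi(r).\tag{A.5}$$

Now let $\mathcal V_k(r)=\mathbb E[\|u_k\|^{-2q}\mid r_0=r]$ for the *uncontrolled* model. This is an average of functions $\|\mathcal Lr\|^{-2q}$ with $\mathcal L$ linear. By (A.2), for every $\xi$,

$$\mathbb E_\eta\mathcal V_k(A_H(\xi,\eta)r)\le(1+8q)\mathcal V_k(A^0(\xi)r).$$

Use this for those $\xi$ at which the controller pauses. It gives $\mathcal V_{k+1}(r)\le\mathbb E[(1+8q)^{\mathbf 1\{\text{pause}\}}\mathcal V_k(r')]$, where $r'$ is the controlled successor. On $\{F>0\}$ we have $\mathcal V_0\le\tau^{-q}\Phi$. Induction with (A.5) gives $\mathcal V_k\le\tau^{-q}(1-\lambda)^k\Phi$. ∎

**Proof of Lemma 4.** The constants $K_1,K_2,\dots$ below do not depend on $H$, $\zeta$ or $B$. We take $\zeta$ small.

For $l=0,\dots,d$, let $\tau_l=\Lambda\,200^{-l}/100$. The intervals $(-100\tau_l,-\tau_l/2)$ are disjoint, so one of them contains no eigenvalue of $\bar H$. Use that $\tau=\tau_l$ in Lemma 3. Let $\lambda_1,\dots,\lambda_e$ be the distinct eigenvalues that are at least $-\tau/2$. Note that $e<d$.

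*Entering the set $\{F>0\}$.* First take $\omega_k=0$. Consider the following controlled sequence, which depends only on the samples. For each $j\le e$, make $t=\lceil K_1\log(1/\zeta)\rceil$ pauses and then apply $-A_H^1(\xi)-\lambda_jA^0(\xi)$. Finish with $t$ further pauses. The total number of steps is $T_0=O(\log(1/\zeta))$.

A pause keeps $u$ fixed and contracts $\|\ell\|^2+\Upsilon(s)$ by the factor $1-\rho$ in expectation. Call the samples *good* if, after each run of pauses, the norm of $(\ell,s)$ is at most $\zeta^{2d+5}$ times the norm of $r$ before that run. For large $K_1$, Markov's inequality shows that they are good with probability at least $1-\zeta/4$.

The $j$-th special step sends $u$ to $(\bar H-\lambda_jI)u+O(\|(\ell,s)\|)$. So for good samples the final state is

$$r^\circ=(u^\circ,0,0)+O(\zeta^{2d+4}),\qquad u^\circ=\prod_{j\le e}(\bar H-\lambda_jI)u_0.$$

The vector $u^\circ$ lies in the spectral subspace of the eigenvalues at most $-100\tau$. Its component along $v$ gives the lower bound in $(\zeta/2)^d\le\|u^\circ\|\le C/\zeta$. Since $\|R\|\le C/\zeta$, we obtain $F(r^\circ)\ge\zeta^{2d+1}$ and $w(r^\circ)\le1$.

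*Growth.* The two bounds in (A.2) imply

$$\mathbb E\|a+\eta a'\|^{-2q}\le C\|a'+\lambda_ja\|^{-2q}.$$

For fixed samples, $u_T$ is affine in each $\eta_k$. We may therefore replace the first $T_0$ steps, one at a time, by the controlled ones, at the cost of a factor $C$ each. Lemma 3, applied at $r^\circ$, then gives

$$\mathbb E\big[\|u_T\|^{-2q};\ \text{good}\big]\le\zeta^{-K_2}(1-q\bar\eta\tau/4)^{T-T_0}.$$

Take $T=T_0+\lceil K_3\Lambda^{-1}\log(1/\zeta)\rceil\le\zeta^{-2}$ with $K_3$ large. Since $\tau\ge\Lambda/C$, Markov's inequality gives $\mathbb P(\|u_T\|\le2/\zeta)\le\zeta/2$.

*Perturbations.* Use (A.1) with $\tau=2\Lambda$, and let $\mathcal J=\Theta+W_2$ for this value of $\tau$. Now $0\prec R\preceq2I/\tau$. So $\mathcal J$ is a squared norm with $\|r\|^2/C\le\mathcal J(r)\le C\|r\|^2/\zeta$. By (A.1) and (8),

$$\mathbb E\mathcal J(A_Hr)\le(1+16\bar\eta\Lambda)\mathcal J(r).$$

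Let $r^\sharp_k$ be the difference between the perturbed and unperturbed solutions. Minkowski's inequality and $\Lambda T=O(\log(1/\zeta))$ give

$$\big(\mathbb E\|r^\sharp_T\|^2\big)^{1/2}\le CT(1+16\bar\eta\Lambda)^{T/2}\zeta^{B-1/2}\le\zeta^{B-K_4}.$$

With $B=K_4+1$, the probability that $\|r^\sharp_T\|>1/\zeta$ is at most $\zeta/2$. ∎

**Proof of Lemma 5.** Put $h=h_k$, $H_i=\nabla^2f_i(x_k)$ and $M=h^{-\beta'}$, with $\beta'>0$ to be chosen. Shift time so that $k=0$. Divide residuals and displacements by $\|r_0\|$, and energy differences by $\|r_0\|^2$. In these units $\|r_0\|=1$. We take $h_*$ small, so that $M$ is large.

*Scales.* Choose $\chi\in\{M^{-20^l}:0\le l\le d\}$ such that $\bar H$ has no eigenvalue with modulus in $(\chi^{20},\chi)$. Let $-\Lambda_1\le\dots\le-\Lambda_m$ be its eigenvalues that are at most $-\chi$, with orthonormal eigenvectors $v_1,\dots,v_m$. Possibly $m=0$. With $B$ from Lemma 4, define

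$$\zeta_m=\chi,\quad\zeta_{j-1}=\zeta_j^{B+1},\qquad T_m=0,\quad T_{j-1}=T_j+\lceil\zeta_j^{-2}\rceil,\qquad T_*=T_0+\lceil\chi^{-10}\rceil+1.$$

Then $T_*$, $1/\zeta_0$ and $\chi^{-20}$ are at most $M^{A}$, where $A$ depends only on $d$ and $B$.

Let $S_i=1+\sum_{l<i}\|r_l\|^2$ and $\bar G_i=G_i-G_0+\bar\eta$. Let $\sigma$ be the first $i$ such that $\bar G_i\le0$, or $S_i>M$, or $i=T_*$.

Up to time $\sigma$ we have $\|r_i\|\le C\sqrt M$. In the original units, the iterates stay within $CT_*\sqrt M\,h$ of $x_0$, and $h_i\le C\sqrt M\,h$. By Hölder continuity and Lemma 2(iii), we can fix $\beta'$ so small that the following hold up to time $\sigma$:

- the estimates (9) apply;
- the Hessians on the convex hull of the iterates are within $\chi^{20}$ of the $H_i$;
- $\|r_{i+1}-A_H(\xi_i,\eta_i)r_i\|\le\zeta_0$.

We also require $C\sqrt M\le h^{-1/2}$, which gives the second inequality of the lemma. It remains to bound the probabilities of $\{S_\sigma>M\}$ and of

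$$\mathcal N=\{\sigma=T_*,\ S_{T_*}\le M,\ \bar G_{T_*}>0\}.$$

*Large residuals force a decrease.* By (9), $|\bar G_i|\le C_1S_i$ and $S_{i+1}\le C_2S_i$ for constants $C_1,C_2$. Let $\kappa=\min\{\frac12,\bar\eta/(32C_1C_2)\}$ and

$$U_i=\bar G_iS_i^{\kappa-1}+2C_1S_i^\kappa\ \ge\ C_1S_i^\kappa.$$

For $i<\sigma$ we have $\bar G_i>0$, and $S_{i+1}$ is known at time $i$. Also $S_{i+1}^\kappa-S_i^\kappa\le\kappa C_2\|r_i\|^2S_{i+1}^{\kappa-1}$. So (9) shows that $U_{i\wedge\sigma}$ is a supermartingale. Hence $\mathbb P(S_\sigma>M)\le3M^{-\kappa}$.

*Small residuals exclude unstable components.* Let $E_j$ be the event that $|\langle u_i,v_j\rangle|\le\zeta_j$ for all $i\le T_j$. We claim that

$$\mathbb P(\mathcal N\cap E_1\cap\dots\cap E_{j-1}\cap E_j^c)\le\zeta_j.\tag{A.6}$$

Remove the faster unstable directions by setting $H^{(j)}_i=H_i+\sum_{l<j}\Lambda_lv_lv_l^{\top}$. These matrices have norm at most $2L$. Their mean has least eigenvalue $-\Lambda_j\le-\zeta_j$, with eigenvector $v_j$.

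On $\mathcal N$,

$$\Lambda_l\langle v_l,\eta_im_{i+1}\rangle=\langle v_l,u_{i+1}-u_i\rangle+O(\zeta_0).$$

So on $\mathcal N\cap E_1\cap\dots\cap E_{j-1}$, for $i<T_{j-1}$, the perturbation $\omega_i=r_{i+1}-A_{H^{(j)}}(\xi_i,\eta_i)r_i$ satisfies $\|\omega_i\|\le C\zeta_{j-1}\le\zeta_j^B$.

Consider the first time $i_0\le T_j$ at which $|\langle u_{i_0},v_j\rangle|>\zeta_j$. On $\mathcal N$ we have $\|r_{i_0}\|\le\sqrt M\le1/\zeta_j$. Apply Lemma 4, conditionally at this stopping time, to the process driven by $\omega_i\mathbf 1\{\|\omega_i\|\le\zeta_j^B\}$. On the event in (A.6), this process agrees with $r_i$ up to time $T_{j-1}$, so its norm stays at most $1/\zeta_j$. This proves (A.6).

*Without unstable components the energy decreases.* We show that $\mathcal N\cap E_1\cap\dots\cap E_m$ is empty. Suppose that a run belongs to it. Let $\hat H$ be $\bar H$ with its eigenvalues of modulus at most $\chi^{20}$ set to zero. Let $\Pi_-,\Pi_0,\Pi_+$ be the projections on its negative, null and positive subspaces. Then $\|\Pi_-u_0\|\le\sqrt d\,\chi$.

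The displacement $y_i=x_i-x_0$ satisfies $\|y_i\|\le C\sqrt{iM}$, and

$$u_i=u_0+\hat Hy_i+O(\chi^{20}\|y_i\|).$$

Recall that $M\le1/\chi$. Some $i\le\chi^{-10}$ has $\|r_i\|^2\le\chi^9$. Applying $\Pi_0$ at this index gives $\|\Pi_0u_0\|=O(\chi^4)$.

Next choose $i\le\chi^{-3}$ with $\|r_i\|^2\le\chi^2$, so that $\|y_i\|=O(\chi^{-2})$. Put $\hat u=u_0+\hat Hy_i=O(\chi)$. The pseudoinverse satisfies $\|\hat H^+\|\le1/\chi$. Taylor's formula gives

$$f(x_i)-f(x_0)=\langle\Pi_0u_0,y_i\rangle+\tfrac12\langle\hat u,\hat H^+\hat u\rangle-\tfrac12\langle u_0,\hat H^+u_0\rangle+O(\chi^{16})\le-\frac{\|u_0\|^2}{2L}+O(\chi).$$

At time $i$ we have $W_1+W_2=O(\chi^2)$. At time $0$ we have $W_1+W_2\ge2\bar\eta(1-\|u_0\|^2)$. Since $1/(2L)\ge2\bar\eta$, it follows that $G_i-G_0\le-2\bar\eta+O(\chi)<-\bar\eta$. This contradicts $i<\sigma$.

Summing (A.6) gives $\mathbb P(\mathcal N)\le d/M$. The total failure probability is at most $3M^{-\kappa}+d/M\le h^\beta$, for $\beta=\beta'\kappa/2$ and small $h_*$. ∎

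### A.2 Proof of Theorem 1 (approach from above)

Take $c=0$ and fix a compact $K\subset\mathcal D$. Let $\beta,h_*$ be given by Lemma 5, with $h_*$ small enough for (9). Write $Y_j=-G_j$.

Call a time $j$ with $Y_j>0$ *flat* if $\|r_j\|^2\le\epsilon_1Y_j$, and *steep* otherwise. By (9) and second-order Taylor expansion, we can fix $0<\epsilon_1\le1/\bar\eta$ so small that, at flat times with $x_j\in K$ and $h_j\le h_*$,

$$\nu_*^8Y_j\le Y_{j+1}\le2Y_j,\qquad\mathbb E_jY_{j+1}^{-1}\le Y_j^{-1},\qquad\mathbb E_jY_{j+1}^{\beta/8}\ge Y_j^{\beta/8}.\tag{A.7}$$

Indeed, in both expansions the first-order term has the required sign and size at least a constant times $\|r_j\|^2/Y_j$, relative to the value at $Y_j$. The relative remainder is $O(\epsilon_1\|r_j\|^2/Y_j)$.

Let $\delta_0>0$ be small. For $k_0\in\mathbb N$, define

$$\mathcal E=\{x_j\in K\text{ and }|G_j|\le\delta_0\text{ for all }j\ge k_0\}\cap\{G_j\to0\}.$$

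We claim that

$$\mathbb P_k(\mathcal E)\le\tfrac12\quad\text{whenever }k\ge k_0,\ G_k<0,\ h_k\le\delta_0.\tag{A.8}$$

Starting at $k$, divide time into blocks. Stop at a block boundary $j$ if $x_j\notin K$ or $Y_j>\delta_0$. Otherwise, the next block is one step if $j$ is flat, and the block of Lemma 5 if $j$ is steep. If the conclusion of Lemma 5 does not hold, declare *failure* and stop. A successful steep block satisfies

$$Y_{j+\sigma}\ge Y_j+\bar\eta\|r_j\|^2\ge(1+\bar\eta\epsilon_1)Y_j.\tag{A.9}$$

At every boundary where we do not stop,

$$h_j\le\max\{Y_j^{1/8},\ \delta_0\nu_*^{j-k}\}\le h_*.\tag{A.10}$$

This follows by induction when $\delta_0$ is small. After a flat step, use $\nu_*Y_j^{1/8}\le Y_{j+1}^{1/8}$ and $\|r_{j+1}\|\le C\sqrt{Y_{j+1}}\le Y_{j+1}^{1/8}$. During a successful steep block, every residual has norm at most $\|r_j\|^{1/2}\le(Y_{j+\sigma}/\bar\eta)^{1/4}\le Y_{j+\sigma}^{1/8}$. So (A.7) and Lemma 5 remain applicable.

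By (A.10), a steep block starting at $j$ fails with conditional probability at most

$$Y_j^{\beta/8}+(\delta_0\nu_*^{j-k})^\beta\le\tfrac12.$$

Consider $\min\{Y,2\delta_0\}^{\beta/8}$ along the block boundaries. Freeze it when we stop, using its value before the block in case of failure. By (A.7) and (A.9), it is a submartingale bounded by $(2\delta_0)^{\beta/8}$. At each steep block its expected increment is at least $Y_j^{\beta/8}/C$. Therefore

$$\mathbb P_k(\text{failure})\le\mathbb E_k\sum_{j\text{ steep}}Y_j^{\beta/8}+C\delta_0^\beta\le C\delta_0^{\beta/8}\le\tfrac12.$$

Now consider $1/Y$ along the boundaries, set to zero upon failure and frozen when we stop. By (A.7) and (A.9), it is a nonnegative supermartingale, so it is almost surely bounded. On $\mathcal E$ without failure, the blocks never stop and $1/Y\to\infty$. This event is therefore null, which proves (A.8).

By Lévy's zero–one law, $\mathbb P_k(\mathcal E)\to1$ almost surely on $\mathcal E$. Lemma 2 gives $h_k\to0$ there. So (A.8) forces $G_k\ge0$ for all large $k$. Up to a null set, countably many events $\mathcal E$ cover $\mathcal B\cap\{f(x_k)\to0\}$. ∎

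### A.3 Proofs of Theorems 2 and 3 (convergence and rates)

**Proof of Theorem 2.** There are only countably many stationary values in $\mathcal D$. Indeed, by the KŁ property, each is isolated from the right among the stationary values attained in some rational ball. A subset of $\mathbb R$ has at most countably many points that are isolated from the right.

So we may fix a stationary value $c$ and a compact $K\subset\mathcal D$, and consider runs that eventually stay in $K$ and have $f(x_k)\to c$. By compactness and the uniformized KŁ property (Bolte et al., 2014, Lemma 6), there are $\varphi$ and $\delta_0$ such that

$$\varphi'(f-c)\|\nabla f\|\ge1\quad\text{on }K\cap\{c<f<c+\delta_0\}.$$

Put $Y_k=(G_k-c)_+$. With $C$ from (9) and $h_*$ small, call $k$ *regular* if

$$x_k\in K,\qquad h_k\le h_*,\qquad0\le G_k-c<\delta_0,\qquad\mathbb P_k(G_{k+1}<c)\le\frac{\bar\eta}{32C}.$$

By Theorem 1, $G_k<c$ occurs only finitely often on the runs considered. The conditional Borel–Cantelli lemma then gives $\mathbb P_k(G_{k+1}<c)\to0$. So almost surely all large $k$ are regular on these runs.

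At a regular time, $\mathbb E_k(G_{k+1}-c)_-\le\frac{\bar\eta}{32}\|r_k\|^2$. Hence

$$\mathbb E_kY_{k+1}\le Y_k-\frac{\bar\eta}{32}\|r_k\|^2.\tag{A.11}$$

Following Yang (2026), let $\varphi_1(t)=2\varphi(t/2)+C'\sqrt t$. Suppose that $Y_k>0$. Either $f(x_k)-c\ge Y_k/2$, or $W_1(\ell_k)+W_2(s_k)\ge Y_k/2$. In both cases $\varphi_1'(Y_k)\|r_k\|\ge1$, if $C'$ is large. Concavity and (A.11) give

$$\mathbb E_k\varphi_1(Y_{k+1})\le\varphi_1(Y_k)-\frac{\bar\eta}{32}\|r_k\|.\tag{A.12}$$

If $Y_k=0$, then (A.11) forces $r_k=0$ and $Y_{k+1}=0$, so (A.12) still holds.

Let $\sigma$ be the first irregular time at or after $k_0$. Summing (A.12) gives $\mathbb E\sum_{k_0\le k<\sigma}\|r_k\|<\infty$. Almost every run considered has $\sigma=\infty$ for some $k_0$. Therefore $\sum_k\|r_k\|<\infty$.

Finally, $\|u_k\|+\|x_{k+1}-x_k\|\le C\|r_k\|$ and $\|g_k\|\le C(\|r_k\|+\|r_{k-1}\|)$. So for $k\ge1$,

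$$\|\tilde x_{k+1}-x_{k+1}\|\le(1-\underline\lambda)\|\tilde x_k-x_k\|+C(\|r_k\|+\|r_{k-1}\|).\tag{A.13}$$

Both tracks thus have finite length and the same limit, which is stationary. ∎

**Proof of Theorem 3.** An exponent below $\frac12$ implies the exponent $\frac12$, so assume $\theta\ge\frac12$. Take for $K$ a small closed rational ball with $x^*$ in its interior, on which $\varphi(t)=at^{1-\theta}$ is valid at level $c=f(x^*)$. Countably many choices of $K,c,a,\delta_0,k_0$ cover all cases. Fix one of them.

We may take $\varphi_1(t)=Ct^{1-\theta}$, and $Y_k^\theta\le C\|r_k\|$ at regular times. Let $y_k=\mathbb E[Y_k;\sigma>k]$. By (A.11) and Jensen's inequality,

$$y_{k+1}\le y_k-y_k^{2\theta}/C.$$

So $y_k$ decays geometrically if $\theta=\frac12$, and $y_k=O(k^{-1/(2\theta-1)})$ otherwise. Summing (A.12) from $k$ and using Jensen's inequality again gives

$$\mathbb E\sum_{k\le j<\sigma}\|r_j\|\le Cy_k^{1-\theta}.$$

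Apply Markov's inequality and the Borel–Cantelli lemma. In the geometric case use every $k$, with a slightly larger ratio. Otherwise use $k=2^l$ with an extra factor $l^2$, and the monotonicity of the tail sums. On $\{\sigma=\infty\}$, this bounds $\sum_{j\ge k}\|r_j\|$ by the stated rates.

The same bound holds for $\|x_k-x^*\|$. By (A.13), it holds for $\|\tilde x_k-x^*\|$ as well, after increasing $\varsigma<1$ if necessary. ∎
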